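# Avoiding Variance Starvation on Arbitrary Designs: Decoupled Sampling Saves Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled sampling draws a function from a Gaussian process posterior by adding an exact update to a Fourier-feature prior. It was introduced to escape variance starvation, the collapse of posterior variance seen in weight-space methods. We ask how many features are needed for this escape to succeed wherever the data lie. Consider a Matérn kernel of smoothness $\nu>1$, dimension $d\ge2$, and $n$ noisy observations. For features chosen independently of the data, we show that the critical exponent is $\gamma=(d-1)/(2\nu+d-1)$. With $n^{\gamma+\delta}$ features drawn from an explicit density, sample paths have asymptotically exact marginals in total variation, uniformly over all designs. With $o(n^\gamma)$ features, every Fourier prior that is no rougher than the true one loses almost all of the posterior variance at some point of some design. For non-integer $\nu$, the threshold for starvation has order exactly $n^\gamma$. This is the effective dimension of a problem with one input fewer. Standard random Fourier features do not attain it: they can starve whenever their number is $o(n)$.

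## 1 Introduction

Algorithms that act on posterior samples need those samples to be as uncertain as the posterior. Gaussian process (GP) samplers built entirely from random Fourier features (Rahimi and Recht, 2007) lose this property as data accumulate, a failure called *variance starvation* (Wang et al., 2018). Wilson et al. (2020) proposed using the features only for the prior, and conditioning each path with the exact kernel through Matheron's rule. They argued that the resulting *decoupled* sampler is free of starvation, and it is now widely used.

Existing theory does not settle this claim. The bounds of Wilson et al. (2020, 2021) control absolute errors, with constants that depend on the design. Vakili et al. (2021) obtain additive guarantees using Mercer features. Relative guarantees come from approximating the entire kernel matrix. This takes about $n$ standard features, or about as many reweighted features as the effective dimension (Avron et al., 2017; Bach, 2017; see also Erdélyi et al., 2020). For Matérn kernels, the effective dimension can be of order $n^{d/(2\nu+d)}$. These guarantees concern the prior alone, so they do not show what decoupling gains.

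We show that it gains exactly one dimension. Our starting point is that the weights of a GP prediction can change sign only across the zero set of the posterior covariance. Wherever this set matters, it is essentially no larger than a hypersurface, however the data are arranged. This limits how sharply the prediction error can concentrate in frequency, and yields one sampling density that suits every design. Data on a finely corrugated sheet show that the limit is attained.

Oversampling high frequencies is an established technique in random field simulation (Kramer et al., 2007; Emery et al., 2016) and in kernel approximation (Avron et al., 2017). Our contributions are the design-free frequency bound, the resulting feature count, and the matching lower bound.

## 2 Review of decoupled sampling

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and

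$$\alpha=\nu+\frac d2,\qquad \gamma=\frac{d-1}{2\nu+d-1}.$$

The prior is $f\sim\mathcal{GP}(0,k)$, with Matérn kernel

$$k(y)=\int e^{i\omega\cdot y}s(\omega)\,d\omega,\qquad s(\omega)=c_0\langle\omega\rangle^{-2\alpha},\qquad k(0)=1.$$

A *design* is any list $\mathbf X=(x_1,\dots,x_n)\in\mathcal X^n$, with repeats allowed. We observe $\mathbf y$, the values of $f$ on $\mathbf X$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. The posterior covariance at test locations $\mathbf X_*=(x_1^*,\dots,x_q^*)\in\mathcal X^q$ is $\mathbf K_{*,*|n}$. Constants $c,C>0$ may change between lines, and never depend on $n$, the design or the test locations.

Fourier transforms are $\hat\phi(\omega)=\int e^{-i\omega\cdot y}\phi(y)\,dy$. The reproducing kernel Hilbert space of $k$ is the Sobolev space $H^\alpha(\mathbb R^d)$. Its norm and dual norm are

$$\|\phi\|^2=(2\pi)^{-2d}\int|\hat\phi|^2/s,\qquad \|\mu\|_*^2=\int|\hat\mu|^2s=\|k*\mu\|^2 .$$

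For a signed measure $\mu$ we write $\mu(\phi)=\int\phi\,d\mu$.

### 2.1 Fourier-feature priors

A Fourier prior with $\ell$ features is

$$f^{(w)}(\cdot)=\sum_{i=1}^\ell w_i\sqrt{2\lambda_i}\,\cos(\omega_i^\top\cdot+\tau_i).$$

The weights $w_i\sim\mathcal N(0,1)$ and phases $\tau_i\sim U(0,2\pi)$ are independent of each other and of the pairs $(\omega_i,\lambda_i)$. These pairs may have any joint law, which may depend on $n$ but not on the design. *Standard* features take $\omega_i\sim s$ independently and $\lambda_i=1/\ell$. With fresh noise $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, the decoupled sample path is

$$f^{(d)}(\cdot)=f^{(w)}(\cdot)+k(\cdot,\mathbf X)(\mathbf K_{n,n}+\sigma^2\mathbf I)^{-1}\big(\mathbf y-f^{(w)}(\mathbf X)-\boldsymbol\varepsilon\big).$$

Given the features $(\omega_i,\lambda_i,\tau_i)$, this is a GP with the exact posterior mean. Let $\widetilde{\mathbf K}_{*,*|n}$ be its covariance at $\mathbf X_*$. At a single test location, we write $v$ and $\tilde v$ for the true and sampled variances. A sequence of samplers *starves* if $\tilde v/v\to0$ in probability along some sequence of designs and test locations.

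Inflating the prior would avoid starvation for a trivial reason. We therefore call a sequence of priors *admissible* if it is on average no rougher than $f$:

$$\mathbb E\sum_i\lambda_i\mathbf 1\{|\omega_i|\ge r\}\le C(1+r)^{-2\nu}\qquad\text{for all }r\ge0. \tag{1}$$

Every scheme whose covariance is unbiased for $k$ is admissible. This covers importance sampling, stratification and randomized quasi-Monte Carlo. Deterministic quadrature on a truncated grid of spacing at most one is also admissible.

### 2.2 Weight-space posteriors

A weight-space sampler conditions the finite linear model itself. The usual effective dimension argument shows how many features it needs.

**Proposition 1.** *Every weight-space sampler with $\ell=o(n^{d/(2\nu+d)})$ features starves.*

*Proof.* With feature matrix $\boldsymbol\Phi$, its posterior variances at the design points sum to $\sigma^2\operatorname{tr}[\boldsymbol\Phi(\boldsymbol\Phi^\top\boldsymbol\Phi+\sigma^2\mathbf I)^{-1}\boldsymbol\Phi^\top]\le\sigma^2\ell$. One of them therefore has expectation at most $\sigma^2\ell/n$. Take a $cn^{-1/d}$-separated design. Lemma 2(iii) below, applied to a smooth bump of radius $n^{-1/(2\nu+d)}$, gives $v\ge cn^{-2\nu/(2\nu+d)}$ everywhere. ∎

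**Motivation.** This counting argument does not apply to decoupled sampling, whose update comes with $n$ basis functions of its own. At the same time, designs produced by optimizers and dynamical systems can be very irregular, so assumptions about their spacing are unwelcome. We therefore ask: *how many features does a decoupled sample path need in order to work on every design?*

## 3 Sampling on arbitrary designs

We first express the sampled variance through the spectrum of the prediction error. We then bound this spectrum without reference to the design, and draw frequencies according to the bound.

### 3.1 The residual and its spectrum

Fix distinct test locations and a nonzero $\mathbf c\in\mathbb R^q$. Define the prediction weights, the *residual* and its potential by

$$\boldsymbol\xi=(\mathbf K_{n,n}+\sigma^2\mathbf I)^{-1}\mathbf K_{n,*}\mathbf c,\qquad \mu=\sum_ic_i\delta_{x_i^*}-\sum_j\xi_j\delta_{x_j},\qquad g=k*\mu .$$

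Put $v=\mathbf c^\top\mathbf K_{*,*|n}\mathbf c$ and $\tilde v=\mathbf c^\top\widetilde{\mathbf K}_{*,*|n}\mathbf c$. For a single test location $x$ we take $\mathbf c=1$. Then $g$ is the posterior covariance with $f(x)$, and $g(x)=v>0$.

**Lemma 2.** *The following hold for every design.*

*(i) There are i.i.d. variables $U_i\in[0,2]$ of mean one, independent of the frequencies and amplitudes, such that*
$$v=\int|\hat\mu|^2s+\sigma^2|\boldsymbol\xi|^2,\qquad \tilde v=\sum_i\lambda_iU_i|\hat\mu(\omega_i)|^2+\sigma^2|\boldsymbol\xi|^2 .$$

*(ii) $g(y)\,\mu(\{y\})\le0$ for all $y\notin\mathbf X_*$.*

*(iii) $\big(\sum_ic_i\phi(x_i^*)\big)^2\le v\big(\|\phi\|^2+\sigma^{-2}\sum_j\phi(x_j)^2\big)$ for all $\phi\in H^\alpha$.*

*(iv) $|\hat\mu(\omega)|^2\le Cnv$ for all $\omega$, provided that the test locations are $n^{-1/(2\nu)}$-separated. Here $C$ depends on $q$.*

*Proof.* The centered true and sampled values are distributed as $\mu(f)-\boldsymbol\xi^\top\boldsymbol\varepsilon$ and $\mu(f^{(w)})-\boldsymbol\xi^\top\boldsymbol\varepsilon$. This gives (i), with $U_i=2\cos^2(\tau_i-\arg\hat\mu(\omega_i))$.

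The equation defining $\boldsymbol\xi$ reads $g(x_j)=\sigma^2\xi_j$, which gives (ii). For (iii), apply Cauchy–Schwarz to $\sum_i c_i\phi(x_i^*)=\mu(\phi)+\sum_j\xi_j\phi(x_j)$.

A smooth bump of radius $n^{-1/(2\nu)}$ centered at $x_i^*$ has squared norm at most $Cn$, so (iii) gives $c_i^2\le Cnv$. Also $\|\boldsymbol\xi\|_1^2\le nv/\sigma^2$. Since $|\hat\mu|\le\|\mathbf c\|_1+\|\boldsymbol\xi\|_1$, (iv) follows. ∎

We call $p=|\hat\mu|^2s/v$ the *spectrum* of the residual. By (i), $\int p\le1$, and the sampler succeeds when its frequencies integrate $p$ accurately.

### 3.2 One density for every residual

Because $\mu$ is supported in $\mathcal X$, Cauchy–Schwarz gives $p\le C$. Together with (iv), this only leads back to the effective dimension. The sign condition (ii) gains nearly a full power of $\langle\omega\rangle$.

**Theorem 3 (Spectrum of the residual).**

*(a) Let $\nu>0$, $q\ge1$ and $\epsilon,\delta\in(0,1)$. There is $C=C(d,\nu,q,\epsilon,\delta)$ such that every residual satisfies*
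$$\int\big(p(\omega)-C\langle\omega\rangle^{\delta-1}\big)_+\,d\omega\le\epsilon .$$

*(b) Let $\nu>1$ be a non-integer and $q=1$. There is $c=c(d,\nu)>0$ such that every residual with $\int p\ge\frac12$ satisfies*
$$\int\min\{p(\omega),\langle\omega\rangle^{-1}\}\,d\omega\ge c .$$

*Proof.* Appendices A and B. ∎

Accordingly, we draw the frequencies independently from $\pi_n$ and set $\lambda_i=s(\omega_i)/(\ell\,\pi_n(\omega_i))$, where

$$\pi_n(\omega)=\frac1{Z_n}\min\big\{\langle\omega\rangle^{-1},\;n\langle\omega\rangle^{-2\alpha}\big\}. \tag{2}$$

This prior is unbiased. The two branches meet at $\langle\omega\rangle=n^{1/(2\alpha-1)}$, and integrating gives $Z_n\asymp n^\gamma$. The update is left unchanged.

### 3.3 Error bounds

**Theorem 4 (Calibration).** *Fix $\nu>0$, $q\ge1$ and $\delta>0$, and use $\ell\ge n^{\gamma+\delta}$ features from (2). As $n\to\infty$,*
$$\sup\ \mathbb E\,\big\|\mathbf K_{*,*|n}^{-1/2}\,\widetilde{\mathbf K}_{*,*|n}\,\mathbf K_{*,*|n}^{-1/2}-\mathbf I\big\|_{\rm op}\longrightarrow0 .$$
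*The supremum is over all designs of size $n$ and all $n^{-1/(2\nu)}$-separated sets of $q$ test locations. The expected total variation distance between the law of $f^{(d)}(\mathbf X_*)$ given the features and the true posterior tends to zero with the same uniformity.*

*Proof.* We may assume $\delta<1$. Fix $\epsilon$ and $\mathbf c$, and let $p_1=\min\{p,C\langle\omega\rangle^{\delta/2-1}\}$, with $C$ from Theorem 3(a). Then $\int(p-p_1)\le\epsilon$.

We have $p_1\le Cn^{\delta/2}Z_n\pi_n$. Where $\langle\omega\rangle\le n^{1/(2\alpha-1)}\le n$, this follows from the definition of $p_1$. Elsewhere it follows from Lemma 2(iv). By Lemma 2(i),
$$\frac{\tilde v}v-1=\frac1\ell\sum_iU_i\frac{p(\omega_i)}{\pi_n(\omega_i)}-\int p .$$
Bound the contribution of $p-p_1$ by its mean and that of $p_1$ by its variance. This gives
$$\mathbb E\,|\tilde v/v-1|\le2\epsilon+\big(Cn^{\gamma+\delta/2}/\ell\big)^{1/2}.$$
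Since $\epsilon$ was arbitrary, the left side tends to zero uniformly. Polarization in $\mathbf c$ controls each of the $q^2$ entries of the whitened matrix. Total variation is invariant under whitening and the two means agree, so the last claim follows. ∎

At the critical order itself, the sampler retains a fixed share of the variance.

**Theorem 5 (No starvation at the threshold).** *Let $\nu>1$ be a non-integer and use features from (2). For all $n$ and $\ell$, every design and every test location,*
$$\mathbb P(\tilde v\le cv)\le\exp(-c\,\ell/n^\gamma).$$

*Proof.* If $\int p<\frac12$, the noise term in Lemma 2(i) already gives $\tilde v>v/2$. Otherwise, Theorem 3(b) and Lemma 2(iv) give $\int\min\{p,Z_n\pi_n\}\ge c$. The ratio $\tilde v/v$ is then at least the average of the variables $U_i\min\{p(\omega_i)/\pi_n(\omega_i),Z_n\}$. These are i.i.d., lie in $[0,2Z_n]$, and have mean at least $c$. The multiplicative Chernoff bound completes the proof. ∎

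In the other direction, $\mathbb E\tilde v=v$ gives $\mathbb P(\tilde v\ge v/\delta)\le\delta$.

## 4 Starvation on a corrugated sheet

No other admissible choice of frequencies improves on these bounds.

**Theorem 6 (Starvation).** *Let $\nu>1$. Decoupled sampling starves*

*(a) for every admissible sequence of Fourier priors with $\ell=o(n^\gamma)$;*

*(b) for standard features with $\ell=o(n)$.*

*Proof.* Appendix C. ∎

**The design.** Place about $n^\gamma$ sites on a grid of spacing $h=n^{-1/(2\nu+d-1)}$ in a small horizontal disc. Raise and lower alternate rows by a multiple of $n^{-1/2}$, share the observations among the sites, and predict at a point above the disc.

The prediction depends on the vertical slope of $f$, which is learned by comparing raised rows with lowered ones. The main error in this comparison comes from components of $f$ that oscillate in step with the rows. Their frequencies have size $1/h$ and occupy a fraction $h^{d-1}=n^{-\gamma}$ of all frequencies of that size. A prior that misses them behaves as though the slope were known. Avron et al. (2017) also use an oscillating pattern on a lattice, in their lower bound for standard features of the Gaussian kernel.

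**Redrawing the features does not help.** In Theorem 6, the centered draw divided by $\sqrt v$ tends to zero in probability. Its total variation distance from the posterior therefore tends to one, even if every path receives new features. For unbiased schemes, the unconditional variance is correct only because of rare, very large draws.

**Comparison of samplers.** Part (b) is sharp: by Lemma 2(i) and (iv), standard features satisfy $\operatorname{Var}(\tilde v/v)\le Cn/\ell$. For non-integer $\nu>1$, the numbers of features needed to avoid starvation on all designs have the following orders.

| Sampler | Features | $\nu=5/2$, $d=2$ |
|---|---|---|
| Decoupled, standard features | $n$ | $n$ |
| Weight-space, any features | at least $n^{d/(2\nu+d)}$ | at least $n^{2/7}$ |
| Decoupled, best admissible features | $n^{(d-1)/(2\nu+d-1)}$ | $n^{1/6}$ |

## 5 Conclusion

Decoupling alone does not remove variance starvation. Combined with the density (2), it gives calibrated samples on every design with polynomially fewer features than any weight-space method needs. For every $\nu>1$ and $d\ge2$, the exponent $(d-1)/(2\nu+d-1)$ is optimal.

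Some questions remain. At $\ell\asymp n^\gamma$ we prove accuracy only up to a constant factor, and only for non-integer $\nu$. We claim no lower bound for $\nu\le1$, or for frequencies chosen after seeing the design. The results are asymptotic in fixed dimension, and we have not tracked the constants or measured the gains at practical sample sizes.

## A Local estimates

In Appendices A and B we divide $\mu$ and $g$ by $\sqrt v$. Thus $p=|\hat\mu|^2s$ and $\|g\|^2=\|\mu\|_*^2=\int p\le1$. Let $A$ be the Fourier multiplier with symbol $A(\omega)=1/((2\pi)^ds(\omega))$, and let $(\cdot,\cdot)$ denote the $L^2$ pairing. Then $Ag=\mu$ and $\|u\|^2=(u,Au)$. We also use the scaled norms
$$\|u\|_{t,a}^2=\int|\hat u(\omega)|^2\langle a\omega\rangle^{2t}\,d\omega .$$

**Wavelets.** Fix an integer $L>\alpha+1$. We use a real, compactly supported, orthonormal wavelet basis of class $C^L$ with $L$ vanishing moments (Daubechies, 1992; Meyer, 1992). It attaches a bounded number of functions $\psi\in\Psi_R$ to each dyadic cube $R$ of side $b_R\le1$, with the scaling functions included when $b_R=1$. These functions are supported in the concentric dilate $WR$, for a fixed $W\ge1$. The basis satisfies

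$$\|\phi\|^2\asymp\sum_R\sum_{\psi\in\Psi_R}b_R^{-2\alpha}(\phi,\psi)^2,\qquad \|\mu\|_*^2\asymp\sum_RE_R,\quad E_R:=b_R^{2\alpha}\sum_{\psi\in\Psi_R}\mu(\psi)^2, \tag{3}$$

for all $\phi\in H^\alpha$ and $\mu\in H^{-\alpha}$, as well as

$$|\psi|\le Cb_R^{-d/2},\qquad|\hat\psi(\omega)|\le Cb_R^{d/2}\min\{(b_R\langle\omega\rangle)^L,(b_R\langle\omega\rangle)^{-L}\}. \tag{4}$$

We call $E_R$ the *energy* of $R$. All of this remains true if the grid and the basis are translated.

**Local size and local error.** For a dyadic cube $Q$ of side $a\le1$, let $Q^*$ be the closed dilate $2WQ$. If $R\subset Q$, then $WR\subset WQ$ and $R^*\subset Q^*$. Let $\chi_Q$ be a translate and dilate of a fixed smooth function $\chi$ with values in $[0,1]$, such that $\chi_Q=1$ on $WQ$ and $\chi_Q$ is supported in $Q^*$.

Split $g=g^-+g^+$, where $g^-$ contains the frequencies with $a\langle\omega\rangle\le1$. With $[A,\chi]u=A(\chi u)-\chi Au$, define

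$$M_Q=a^{-\nu}\sup_{Q^*}|g|,$$

$$e_Q=a^{-\nu}\sup_{Q^*}|g^+|+a^{L-\nu}\sup_{Q^*}|\nabla^Lg^-|+a^\alpha\|\chi_QAg^-\|_{0,a}+a^\alpha\|[A,\chi_Q]g^+\|_{-\alpha,a}+a^\nu|\mu(\chi_Q)| .$$

Taylor's theorem for $g^-$ gives a polynomial $P_Q$ of degree less than $L$ with

$$\sup_{Q^*}|g-P_Q|\le Ca^\nu e_Q. \tag{5}$$

Interpolating between derivatives of orders $0$ and $L$ gives $|\nabla^ig^-|\le Ca^{\nu-i}(M_Q+e_Q)$ on $Q^*$ for $i\le L$. Hence

$$\|\chi_Qg^-\|\le Ca^{-\alpha}\|\chi_Qg^-\|_{L,a}\le C(M_Q+e_Q). \tag{6}$$

**Lemma 7.** *For some translate of the dyadic grid, $\sum_Qe_Q^2\le C$, where the sum is over cubes of all sides $a\le1$.*

*Proof.* Translate the grid by a uniform element of $[0,1]^d$. In expectation, a sum over cubes of side $a$ becomes $a^{-d}$ times an integral over their centers.

Suppose that $u_Q$ has Fourier transform $\hat u_Q(\zeta)=\int m(\zeta,\omega)\hat\chi_Q(\zeta-\omega)\hat u(\omega)\,d\omega$. Plancherel's theorem in the center of $Q$ gives

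$$\mathbb E\sum_{Q\text{ of side }a}\|u_Q\|_{t,a}^2=C\iint|m(\omega+\theta/a,\omega)|^2\langle a\omega+\theta\rangle^{2t}|\hat\chi(\theta)|^2|\hat u(\omega)|^2\,d\theta\,d\omega. \tag{7}$$

We have $\langle a\omega+\theta\rangle^{2t}\le C\langle a\omega\rangle^{2t}\langle\theta\rangle^{2|t|}$, and $\hat\chi$ decays rapidly. So for $m=1$, which corresponds to $u_Q\propto\chi_Qu$, the right side is at most $C\|u\|_{t,a}^2$.

Put $z=a\langle\omega\rangle$. Note that $p\asymp|\hat g|^2\langle\omega\rangle^{2\alpha}$ and $\langle a\omega\rangle\asymp\max\{1,z\}$. For each term of $e_Q$, we bound the expected sum of its squares at side $a$ by $C\int p(\omega)w(z)\,d\omega$, for a suitable weight $w$.

- *First two terms.* Multiply by a cutoff equal to one on $Q^*$, and use the Sobolev inequality $\sup|u|^2\le Ca^{-d}\|u\|_{t,a}^2$ with $t=\alpha-\nu/2>d/2$. Then (7) gives $w=z^{-\nu}\mathbf 1_{z>1}$ and $w=z^{2L-2\alpha}\mathbf 1_{z\le1}$.
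- *Third term.* Equation (7) gives $w=z^{2\alpha}\mathbf 1_{z\le1}$.
- *Fourth term.* Here $m(\zeta,\omega)\propto A(\zeta)-A(\omega)$. For $z>1$, the mean value theorem gives $|m(\omega+\theta/a,\omega)|\le Ca^{-1}\langle\omega\rangle^{2\alpha-1}\langle\theta\rangle^{2\alpha}$. Then (7) gives $w=z^{-2}\mathbf 1_{z>1}$.
- *Fifth term.* By Plancherel, the expected sum is $Ca^{2\alpha}\int|\hat\mu(\omega)|^2|\hat\chi(a\omega)|^2d\omega$. This gives $w=\min\{z^{2\alpha},z^{-2}\}$.

Each weight has a sum over dyadic $a$ that is bounded uniformly in $\omega$. Hence $\mathbb E\sum_Qe_Q^2\le C$. ∎

We fix such a grid. Call $Q$ *marked* if $Q^*$ contains a test location. Call it *clear* if it is unmarked and $g$ has no zero in $Q^*$, and *active* if it is not clear. Subcubes of unmarked cubes are unmarked, and subcubes of clear cubes are clear.

The next two lemmas both use the sign condition. The first is a version of Caccioppoli's inequality.

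**Lemma 8.** *If $Q$ is unmarked, then $\sum_{R\subset Q}E_R\le C(M_Q+e_Q)^2$.*

*Proof.* Put $u=\chi_Qg$ and
$$\Xi=Au-\chi_Q\mu=A(\chi_Qg^-)-\chi_QAg^-+[A,\chi_Q]g^+ .$$
Since $a^\alpha\|A\phi\|_{-\alpha,a}\le C\|\phi\|$, inequality (6) and the definition of $e_Q$ give $a^\alpha\|\Xi\|_{-\alpha,a}\le C(M_Q+e_Q)$.

Suppose that $\phi\in H^\alpha$ is supported in $Q^*$. Then $|\hat\phi|^2\le Ca^d\|\phi\|_{L^2}^2$, so the frequencies $|\omega|\le c/a$ carry at most half of $\int|\hat\phi|^2$. Therefore $\|\phi\|_{\alpha,a}\le Ca^\alpha\|\phi\|$, and
$$|(\phi,\Xi)|\le C(M_Q+e_Q)\|\phi\| .$$

By Lemma 2(ii), $\|u\|^2=(u,\Xi)+\mu(\chi_Q^2g)\le(u,\Xi)$. So $\|u\|\le C(M_Q+e_Q)$. For $\phi$ supported in $WQ$, it follows that
$$\mu(\phi)=(\phi,Au-\Xi)\le C(M_Q+e_Q)\|\phi\| .$$
Take $\phi=\sum_R\sum_{\psi\in\Psi_R}b_R^{2\alpha}\mu(\psi)\psi$, summed over finitely many $R\subset Q$. Then $\mu(\phi)=\sum E_R$, and $\|\phi\|^2\le C\sum E_R$ by (3). The claim follows. ∎

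**Lemma 9.** *The cubes lying exactly $J$ dyadic generations below a clear cube have total energy at most $C4^{-\nu J}$.*

*Proof.* Let $Q$ be clear, with side $a$. Then $g$ has constant sign on $Q^*$, and by Lemma 2(ii) so does $\mu$. Hence $|\mu|(WQ)\le|\mu(\chi_Q)|\le a^{-\nu}e_Q$.

Wavelets of a given scale have bounded overlap. By (4), the subcubes of side $b=2^{-J}a$ therefore satisfy
$$\sum E_R^{1/2}\le Cb^\nu|\mu|(WQ)\le C2^{-\nu J}e_Q.$$
Square this, sum over $Q$, and apply Lemma 7. ∎

For $0\le\delta<1$, call a family $\mathcal T$ of cubes *$(N,\delta)$-thin* if it contains at most $Nb^{-(d-1+\delta)}$ cubes of each side $b$.

**Lemma 10.** *For such a family, put*
$$\mu_{\mathcal T}=\sum_{R\in\mathcal T}\sum_{\psi\in\Psi_R}\mu(\psi)\psi,\qquad\phi_{\mathcal T}=\sum_{R\in\mathcal T}\sum_{\psi\in\Psi_R}b_R^{2\alpha}\mu(\psi)\psi .$$
*Then $|\hat\mu_{\mathcal T}|^2s$ and $|\hat\phi_{\mathcal T}|^2/s$ are both at most $CN\langle\omega\rangle^{\delta-1}$.*

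*Proof.* By Cauchy–Schwarz, the sum of $E_R^{1/2}$ over members of side $b$ is at most $C\sqrt N\,b^{-(d-1+\delta)/2}$. By (4), the two transforms are respectively bounded by
$$C\sqrt N\sum_{b\text{ dyadic}}b^{\mp\alpha+(1-\delta)/2}\min\{(b\langle\omega\rangle)^L,(b\langle\omega\rangle)^{-L}\}\le C\sqrt N\,\langle\omega\rangle^{\pm\alpha-(1-\delta)/2}. \qquad∎$$

## B The spectrum of the residual

### B.1 Proof of Theorem 3(a)

We find a thin family that carries almost all of the energy. The idea of counting cubes while allowing a bounded number of exceptional scales comes from quantitative stratification (Cheeger et al., 2015).

*Step 1: zeros of functions close to polynomials.* Wongkew (1993) proved the following. Within a fixed ball, the $b$-neighborhood of the zero set of a nonzero polynomial of degree less than $L$ has volume at most $Cb$, where $C$ does not depend on the polynomial.

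Divide a cube $Q$ into $B^d$ equal *children*, where $B$ is a power of two. By Wongkew's bound, such a polynomial has a zero in $R^*$ for at most $C_0B^{d-1}$ children $R$, with $C_0\ge1$ independent of $B$. Fix $B$ so that $B^\delta\ge2C_0$.

There is $K\ge1$ such that the same count holds for the zeros of $g$ whenever $M_Q>Ke_Q$. Suppose not, and rescale the counterexamples to a fixed cube $Q$. By (5), we obtain functions with supremum one on $Q^*$ whose uniform distance from the polynomials of degree less than $L$ tends to zero. A subsequence converges uniformly to a nonzero polynomial. Along a further subsequence, the set of children $R$ with a zero in $R^*$ is constant, and it has more than $C_0B^{d-1}$ members. The limit has a zero in each of these closed sets $R^*$, which is a contradiction.

*Step 2: counting.* Call a unit cube $Q$ a *root* if $Q^*$ meets $\mathcal X$. There are at most $C$ roots, and cubes outside them have zero energy. Consider the subcubes of roots whose side is $B^{-i}$ for some $i\ge0$. Call such a cube *flat* if it is active, unmarked and satisfies $M_Q\le Ke_Q$. Let $t(Q)$ be the number of flat cubes that strictly contain $Q$, and put
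$$N_i=\sum_{Q\text{ active, of side }B^{-i}}B^{-t(Q)} .$$

An active cube has an active parent, which is of one of three kinds.

- A flat parent has $B^d$ children, each carrying $1/B$ of its weight.
- An unmarked parent that is not flat has at most $C_0B^{d-1}$ active children, by Step 1.
- There are at most $Cq$ marked parents at each level.

Therefore $N_{i+1}\le C_0B^{d-1}N_i+CqB^d$. By the choice of $B$,

$$N_i\le CqB^d\,B^{i(d-1+\delta)} . \tag{8}$$

*Step 3: discarding little energy.* Let $\mathcal F_t$ consist of the flat cubes with $t(Q)=t$. These families are disjoint. Given an integer $T$, Lemma 7 therefore provides $t<T$ with $\sum_{\mathcal F_t}e_Q^2\le C/T$. By Lemma 8, the subcubes of members of $\mathcal F_t$ have total energy at most $CK^2/T$.

Let $\mathcal S$ consist of the roots and of the active cubes from Step 2 with $t(Q)\le t$. Let $\mathcal T$ consist of all dyadic cubes at most $J+\log_2B$ generations below a member of $\mathcal S$. By (8), $\mathcal T$ is $(N,\delta)$-thin, with $N$ depending only on $d,\nu,q,B,T,J$.

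Suppose that $R$ lies in a root and $R\notin\mathcal T$. It has an ancestor $Q$, between $J$ and $J+\log_2B$ generations above it, whose side is a power of $1/B$. This $Q$ is not in $\mathcal S$, so there are two cases. If $Q$ is clear, so is the $J$th ancestor of $R$. Otherwise $t(Q)>t$, and $R$ lies in a member of $\mathcal F_t$. By (3) and Lemma 9,
$$\|\mu-\mu_{\mathcal T}\|_*^2\le C\big(K^2/T+4^{-\nu J}\big).$$

Choose $T$ and $J$ to make this at most $\epsilon/2$. Since $p\le2|\hat\mu_{\mathcal T}|^2s+2|\hat\mu-\hat\mu_{\mathcal T}|^2s$, Lemma 10 completes the proof. ∎

### B.2 Zero sets of nearly polynomial functions

To remove the loss $\delta$, we need a count that holds at all scales at once. Yomdin (1984) bounded the area of the zero set of a nearly polynomial function. Batchourine and Fefferman (2007) bounded the volume of its neighborhoods for integer smoothness. We prove the Hölder version of their theorem that we need.

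**Lemma 11.** *Let $\nu>1$ be a non-integer, $m=\lfloor\nu\rfloor$, $\Omega=[-W,W]^d$ and $C_1>0$. There are $K>1$ and $C$ with the following property. Suppose that $\nabla^mG$ has $(\nu-m)$-Hölder seminorm at most $C_1$ on $\mathbb R^d$, and that $K\le\sup_\Omega|G|\le2^\nu K$. Then, for $0<b\le1$, every $2b$-separated set of zeros of $G$ in $3\Omega$ has at most $Cb^{1-d}$ points.*

*Proof.* Define
$$\Sigma=\{y\in4\Omega:\ |G(y)|\le b^m\ \text{ or }\ |G(y)|\le2b|\nabla G(y)|\}.$$
It suffices to show that $\Sigma$ fills a fixed fraction of the ball $B(y_0,b)$ around each zero $y_0\in3\Omega$, and that $\operatorname{vol}\Sigma\le Cb$.

*Volume near a zero.* Let $H$ be the supremum of $|\nabla G|$ on $B(y_0,b)$, so that $|G|\le bH$ there. If $H\le b^{\nu-1}$, the whole ball lies in $\Sigma$.

Otherwise, $F(z)=\nabla G(y_0+bz)/H$ has supremum one on the unit ball, and $\nabla^{m-1}F$ has Hölder seminorm at most $C$. By interpolation, $F$ has a fixed modulus of continuity. Hence $|F|\ge\frac12$ on a fixed fraction of the ball, and there $|G|\le bH\le2b|\nabla G|$.

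*Total volume.* Let $P$ be the Taylor polynomial of $G$ of degree $m$ at the origin. Then $\|G-P\|_{C^m(5\Omega)}$ is bounded independently of $K$. For large $K$, it follows that $\sup_\Omega|P|\asymp K$.

By equivalence of norms on polynomials, each $y\in4\Omega$ admits an order $i\le m$ and a unit vector $\mathbf e$ with $|\partial_{\mathbf e}^iP(y)|\ge cK$. This bound persists, with $c/2$ in place of $c$, when $y$ and $\mathbf e$ move by at most some $r_0\in(0,1)$ that is independent of $K$.

Now fix $K$ large. We can then cover $4\Omega$ by at most $C$ balls of radius $r_0$. Each ball comes with an order $i\le m$ and directions $\mathbf e_1,\dots,\mathbf e_d$ such that, throughout the ball,
$$1\le|\partial_{\mathbf e_l}^iG|\le C\ \text{ for all }l,\qquad|\nabla G|\le C\max_l|\partial_{\mathbf e_l}G| .$$
If $i=0$, the ball misses $\Sigma$ for $b<c$. For $b\ge c$ there is nothing to prove.

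Let $i\ge1$, and let $u$ be the restriction of $G$ to a chord in direction $\mathbf e_l$. By Rolle's theorem, the zeros of $u$ and $u'$ divide the chord into at most $2i$ intervals, on each of which $|u|$ is monotone. Let $t$ lie at distance $\Delta$ from the nearer endpoint of its interval. Then $|u|\le|u(t)|$ on some interval $I$ of length $\Delta$ with endpoint $t$.

Taking an $i$th finite difference on $I$ gives $|u(t)|\ge c\Delta^i$. Interpolation of derivatives on $I$ then gives
$$\Delta|u'(t)|\le C\big(|u(t)|+\Delta^i\big)\le C|u(t)| .$$
Thus each of the conditions $|u(t)|\le b^m$ and $|u(t)|\le Cb|u'(t)|$ forces $\Delta\le Cb$. Every point of $\Sigma$ in the ball satisfies one of them for some $l$. Fubini's theorem in the $d$ directions gives $\operatorname{vol}\Sigma\le Cb$. ∎

### B.3 Proof of Theorem 3(b)

Since $\nu$ is not an integer, $H^\alpha$ embeds in $C^\nu$. This bounds the Hölder seminorm of $\nabla^mg$ by a constant $C_1$. Let $K$ be given by Lemma 11.

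Consider the dyadic cubes containing the test location $x$. The unit cube has $M_Q\le\|g\|\le1$. As the side tends to zero, $M_Q\to\infty$, because $g(x)>0$. The largest such cube with $M_Q\ge K$ therefore satisfies $M_Q\le2^\nu K$. Fix this cube $Q$, with side $a$ and center $y_Q$.

*A fixed share of the energy lies near $Q$.* We have $\|\chi_Qg^+\|\le Ca^{-\alpha}\|g^+\|_{\alpha,a}\le C$. Together with (6) and Lemma 7, this gives $\|\chi_Qg\|\le C$. Since $\chi_Q(x)=1$ and $\chi_Q\le1$, Lemma 2(ii) gives
$$\mu(\chi_Qg)\ge\mu(g)=\int p\ge\tfrac12 .$$
The wavelet expansion of $\chi_Qg$ involves only cubes in $\mathcal N=\{R:R^*\cap Q^*\ne\emptyset\}$. By (3) and Cauchy–Schwarz, $\sum_{\mathcal N}E_R\ge c$.

*The active cubes near $Q$ form a thin family.* For each side $b\ge a$, the family $\mathcal N$ has at most $C$ members. For $b<a$, its members satisfy $R^*\subset3Q^*$, and at most $C$ of them are marked. Lemma 11 applies to $G(z)=a^{-\nu}g(y_Q+az)$. It shows that at most $C(a/b)^{d-1}$ members have a zero of $g$ in $R^*$. So the active members of $\mathcal N$ form a $(C,0)$-thin family.

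Let $\mathcal T$ consist of the cubes at most $J$ generations below a member of $\mathcal N$ that is active or has unit side. The family $\mathcal N$ is closed under taking ancestors, so every cube of $\mathcal N\setminus\mathcal T$ has a clear $J$th ancestor. By Lemma 9, a sufficiently large constant $J$ gives $\sum_{\mathcal T}E_R\ge c$. The family $\mathcal T$ is still $(C,0)$-thin.

*Passing to frequencies.* Put $p'=|\hat\phi_{\mathcal T}|^2/s$. Then $\int p'\le C$ by (3), and $p'\le C\langle\omega\rangle^{-1}$ by Lemma 10. Finally,
$$c\le\sum_{\mathcal T}E_R=\mu(\phi_{\mathcal T})\le C\int\sqrt{pp'}\le C\Big(\int\min\{p,p'\}\Big)^{1/2}\Big(\int(p+p')\Big)^{1/2}.$$
Hence $\int\min\{p,p'\}\ge c$, which proves the claim. ∎

## C The lower bound

We construct a design whose spectrum concentrates on a small set. We then rotate and dilate the design at random, so that the features miss this set.

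Dilating a design by $t\in[1,2]$ is equivalent to replacing $k$ by $k_t(y)=k(ty)$, whose spectral density is
$$s_t(\omega)=c_0t^{2\nu}(t^2+|\omega|^2)^{-\alpha}\asymp s(\omega).$$

Fix a small $\epsilon>0$. In this appendix, constants $C$ do not depend on $\epsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, may depend on $\epsilon$, and are uniform in $t$. Inequalities are asserted for large $n$. Write $y=(y',y_d)$ and
$$D=d-1,\qquad h=n^{-1/(2\nu+D)},\qquad\Gamma=(\pi,0,\dots,0)+2\pi\mathbb Z^D .$$

### C.1 An alternating lattice measure

For a nonzero real $T\in C_c^\infty(\mathbb R^D)$, define
$$\Lambda_T=\sum_{j\in\mathbb Z^D}(-1)^{j_1}T(hj)\,\delta_{(hj,0)},\qquad S_t=(2\pi)^Dc_0t^{2\nu}\sum_{\kappa\in\Gamma}\int_{\mathbb R}(|\kappa|^2+u^2)^{-\alpha}du .$$
The constant $S_t$ is finite because $2\alpha>d$. For $K>0$, define the *resonant set*
$$\mathcal A=\{\omega:\operatorname{dist}(\omega',\Gamma/h)\le K,\ |\omega|\le K/h\}.$$
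It has volume $O(1/h)$, and for large $n$ it lies in $\{|\omega|\ge1/h\}$.

**Lemma 12.** *Let $\eta=o(h)$.*

*(i) We have $\sup|k_t*\Lambda_T|=O(h^{2\nu})$. Uniformly over $j\in\mathbb Z^D$ and $|y_d|\le\eta$,*
$$(k_t*\Lambda_T)(hj,y_d)=(-1)^{j_1}h^{2\nu}\big(S_tT(hj)+o(1)\big).$$

*(ii) $\int|\hat\Lambda_T|^2s_t=h^{2\nu-D}\big(S_t\int T^2+o(1)\big)$.*

*(iii) There is $K$, independent of $n$, such that $\int_{\mathcal A^c}|\hat\Lambda_T|^2s\le\epsilon\int|\hat\Lambda_T|^2s$.*

*Proof.* Poisson summation gives $\hat\Lambda_T(\omega)=h^{-D}\sum_{\kappa\in\Gamma}\hat T(\omega'-\kappa/h)$. Substituting $\omega=(\theta+\kappa/h,\,u/h)$ yields
$$(k_t*\Lambda_T)(y)=c_0(th)^{2\nu}\sum_\kappa\iint\frac{\hat T(\theta)\,e^{i(\theta+\kappa/h)\cdot y'+iuy_d/h}}{(h^2t^2+|\kappa+h\theta|^2+u^2)^{\alpha}}\,d\theta\,du .$$
Because $\hat T$ decays rapidly, the region $|\theta|>1/h$ contributes less than any power of $h$. On the rest, the integrand is dominated by $C|\hat T(\theta)|(|\kappa|^2+u^2)^{-\alpha}$. Since $e^{i\kappa\cdot j}=(-1)^{j_1}$, dominated convergence and Fourier inversion give (i).

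Integrating (i) against $\Lambda_T$ produces a Riemann sum, which gives (ii).

For (iii), make the same substitution and note that $h^D\hat\Lambda_T(\theta+\kappa/h,u/h)\to\hat T(\theta)$. Fatou's lemma gives
$$\liminf_{n\to\infty}h^{D-2\nu}\int_{\mathcal A}|\hat\Lambda_T|^2s\ \ge\ c_0\int_{|\theta|\le K}|\hat T|^2\,d\theta\ \sum_\kappa\int_{|\kappa|^2+u^2<K^2}(|\kappa|^2+u^2)^{-\alpha}du .$$
As $K\to\infty$, the right side tends to $S_1\int T^2$. Comparison with (ii) proves the claim. ∎

### C.2 The design and its residual

Because $\nu>1$, a process $f\sim\mathcal{GP}(0,k_t)$ has a derivative $\partial_df$ that is continuous in mean square, uniformly in $t$. Choose $\rho\in(0,\frac14)$ so small that both of the following hold.

- The disc $\{|y'|\le\rho\}\subset\mathbb R^D$ has volume $\beta\le\epsilon^2$.
- $\|\partial_df(y)-\partial_df(z)\|_{L^2(\mathbb P)}\le\epsilon^2$ whenever $|y|,|z|\le2\rho$.

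Put $\eta=(\epsilon^2\beta n)^{-1/2}$. This is $o(h)$ because $2\nu+D>2$. The sites and the test location are
$$z_j=\big(hj,\,(-1)^{j_1}\eta\big)\quad\text{for }|hj|\le\rho,\qquad x=(0,\rho).$$
Share the $n$ observations as evenly as possible, so that each site receives at least $n_0\sim nh^D/\beta\to\infty$ of them. Let $\mu_t$, $\boldsymbol\xi_t$ and $v_t$ be the residual, weights and posterior variance at $x$ under $k_t$.

Choose smooth functions $T_\pm$ with compact support and values in $[0,1]$, such that $T_-\le\mathbf 1_{|y'|\le\rho}\le T_+$ and $|\int T_\pm-\beta|\le\epsilon\beta$. Set
$$N=\sum_jT_-(hj),\qquad\mu^0=-\frac{\rho}{\eta N}\Lambda_{T_-},\qquad V_t=\epsilon^2\rho^2S_t,\qquad V=V_1\asymp V_t .$$

**Lemma 13.** *We have $|v_t/V_t-1|\le C\epsilon$ and $\|\mu_t-\mu^0\|_*^2+\sigma^2|\boldsymbol\xi_t|^2\le C\epsilon V$.*

*Proof.* We exhibit a predictor and then show that it is nearly optimal.

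*Upper bound.* Let $\bar y_j$ be the average of the observations at $z_j$. Consider the prediction error
$$\mathcal E^0=f(x)-\bar y_0-\frac\rho{\eta N}\sum_j(-1)^{j_1}T_-(hj)\,\bar y_j .$$
Write $f(z_j)=f(hj,0)+(-1)^{j_1}\eta\Delta_j$ and $f(x)=f(0)+\rho\Delta$. Each of $\Delta$ and $\Delta_j$ is an average of $\partial_df$ over a segment in the ball of radius $2\rho$. Then
$$\mathcal E^0-\mu^0(f)=\frac\rho N\sum_jT_-(hj)(\Delta-\Delta_j)-\eta\Delta_0+\text{noise}.$$

In $L^2(\mathbb P)$, the first term has norm at most $\epsilon^2\rho$ and the second has norm $o(1)$. Since $n_0N\ge n/2$, the noise has norm at most
$$\sigma n_0^{-1/2}+\frac{\sigma\rho}{\eta\sqrt{n_0N}}\le o(1)+C\epsilon\rho\sqrt\beta .$$
Thus $\mathbb E(\mathcal E^0-\mu^0(f))^2\le C\epsilon^2V$. By Lemma 12(ii) and $nh^{2\nu+D}=1$,
$$\mathbb E\,\mu^0(f)^2=V_t\,\frac{\beta\int T_-^2}{(\int T_-)^2}+o(1)\le(1+C\epsilon)V_t .$$
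Hence $v_t\le\mathbb E(\mathcal E^0)^2\le(1+C\epsilon)V_t$.

*Lower bound.* Fix $\phi_0\in C_c^\infty(\mathbb R^d)$ equal to $y_d$ on $\mathcal X$, and put
$$\phi=\phi_0-\frac{\eta}{S_th^{2\nu}}\,k_t*\Lambda_{T_+}.$$
By Lemma 12(i), $\phi(x)=\rho+o(1)$, and $\phi(z_j)=o(\eta)$ uniformly over the sites. The sum of $\phi^2$ over the design is therefore $o(n\eta^2)=o(1)$.

In the Hilbert space of $k_t$, the function $\phi_0$ has norm at most $C$. By Lemma 12(ii), the second term of $\phi$ has squared norm $\int T_+^2/(\epsilon^2\beta S_t)+o(1)$. So $\phi$ has squared norm at most $(1+C\epsilon)/(\epsilon^2S_t)$. Lemma 2(iii), applied with the kernel $k_t$, gives $v_t\ge(1-C\epsilon)V_t$.

*Comparison.* Let $\mathcal E$ be the error of the posterior mean. It is orthogonal to the observations, so
$$\mathbb E(\mathcal E^0-\mathcal E)^2=\mathbb E(\mathcal E^0)^2-v_t\le C\epsilon V.$$
It follows that
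$$\int|\hat\mu_t-\hat\mu^0|^2s_t+\sigma^2|\boldsymbol\xi_t|^2=\mathbb E\big(\mathcal E-\mu^0(f)\big)^2\le C\epsilon V. \qquad∎$$

Take $\mathcal A$ from Lemma 12(iii) with $T=T_-$. To handle deterministic frequencies, we need one bound that holds for all dilations simultaneously.

**Lemma 14.** *The function $F(\omega)=\sup_{t\in[1,2]}|\hat\mu_t(\omega)|^2$ satisfies $\int_{\mathcal A^c}Fs\le C\sqrt\epsilon\,V$. Also $F(\omega)\le C\epsilon V$ for $|\omega|\le2$.*

*Proof.* Lemmas 12(iii) and 13 give $\int_{\mathcal A^c}|\hat\mu_t|^2s\le C\epsilon V$ for each $t$.

Let dots denote derivatives in $t$. Differentiate the identity $(k_t*\mu_t)(x_j)=\sigma^2\xi_{t,j}$, multiply by $\dot\xi_{t,j}$, and sum over $j$. This gives
$$\int|\hat{\dot\mu}_t|^2s_t+\sigma^2|\dot{\boldsymbol\xi}_t|^2=-\int\overline{\hat{\dot\mu}_t}\,\hat\mu_t\,\dot s_t .$$
Since $|\dot s_t|\le Cs_t$, Cauchy–Schwarz yields $\int|\hat{\dot\mu}_t|^2s\le CV$. Now
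$$F\le\int_1^2\big(|\hat\mu_t|^2+2|\hat\mu_t||\hat{\dot\mu}_t|\big)\,dt .$$
Integrating against $s$ over $\mathcal A^c$ and using Cauchy–Schwarz again proves the first claim.

For $|\omega|\le2$, the wave $e^{-i\omega\cdot y}$ agrees on $\mathcal X$ with a function of $H^\alpha$ norm at most $C$. Therefore $|\hat\mu_t(\omega)|\le C\|\mu_t-\mu^0\|_*+|\hat\mu^0(\omega)|$. The last term is $o(1)$ by the Poisson formula for $\hat\Lambda_T$, and Lemma 13 bounds the other. ∎

### C.3 Proof of Theorem 6

Draw $t$ uniformly from $[1,2]$ and $\mathbf O$ uniformly from the orthogonal group, independently of each other and of the features. Apply the map $y\mapsto t\mathbf Oy$ to the design and the test location, which both remain in $\mathcal X$. The new posterior variance is $v_t\asymp V$. The new residual has Fourier transform $\omega\mapsto\hat\mu_t(t\mathbf O^\top\omega)$. With $\zeta_i=t\mathbf O^\top\omega_i$, Lemmas 2(i) and 13 give
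$$\tilde v\le2\sum_i\lambda_iF(\zeta_i)+C\epsilon V .$$

Given the features, and provided that $\omega_i\ne0$, the vector $\zeta_i$ has density at most

$$C|\zeta|^{-d}\,\mathbf 1\{|\omega_i|\le|\zeta|\le2|\omega_i|\}. \tag{9}$$

*Frequencies outside the resonant set contribute little.* Treat the cases $|\omega_i|\le1$ and $|\omega_i|>1$ separately. By (1), (9) and Lemma 14,
$$\mathbb E\sum_i\lambda_iF(\zeta_i)\mathbf 1\{\zeta_i\notin\mathcal A\}\le C\epsilon V+C\int_{\mathcal A^c\cap\{|\zeta|\ge1\}}F(\zeta)\,|\zeta|^{-d-2\nu}\,d\zeta\le C\sqrt\epsilon\,V .$$
Consequently,
$$\mathbb E\min\{1,\tilde v/v_t\}\le C\sqrt\epsilon+\sum_{i=1}^\ell\mathbb P(\zeta_i\in\mathcal A).$$

*The resonant set is missed.* By (9),
$$\mathbb P(\zeta_i\in\mathcal A)\le Ch^d\operatorname{vol}\mathcal A=O(h^{d-1})=O(n^{-\gamma}).$$
For standard features, $\zeta_i$ has density $s_t$ given $t$, so
$$\mathbb P(\zeta_i\in\mathcal A)\le Ch^{2\alpha}\operatorname{vol}\mathcal A=O(1/n).$$
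Under either hypothesis of the theorem, the sum over $i$ is therefore $o(1)$.

For each large $n$, some deterministic pair $(t,\mathbf O)$ does at least as well as the average. This gives a design and a test location with $\mathbb E\min\{1,\tilde v/v\}\le C\sqrt\epsilon+o(1)$. Letting $\epsilon$ tend to zero sufficiently slowly with $n$ yields $\tilde v/v\to0$ in probability. ∎
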